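# How much entropy does sample-average approximation need in matrix games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy-regularized matrix games are a basic example of stochastic saddle point problems. The known fast rates for the duality gap of the empirical equilibrium require a temperature $\lambda>1$, grow with the number of strategies, or lose an additional factor $1/\lambda$. We find how much regularization is needed to avoid these losses. For $n$ samples, the critical temperature is of order $n^{-3/8}(\log n)^{-1/2}$. Above it, the gap is $\mathcal O\big(\frac{\log(e/\delta)}{\lambda n}\big)$ with probability $1-\delta$, for any number of strategies. Below it, the worst-case gap is of order $\min\{1,(\lambda n)^{-1/2},\lambda^{-1}n^{-3/4}\}$. Thus a constant-factor change of the temperature, or of the sample size, changes the risk by a factor $n^{1/4}$. We also locate the threshold for each given number of strategies and prove matching bounds on both sides of it.

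## 1 Introduction

The payoffs of a zero-sum game often have to be estimated from data, and an entropy term is commonly added to make the solution stable. The regularized solution is the quantal response equilibrium [3], which is used in reinforcement learning [4] and in learning from preferences [5].

We study the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\Big[F(x,y)=x^TAy+\lambda_xV(x)-\lambda_yV(y)\Big],\qquad A=\mathbf PA_\xi. \tag{1}$$
Here $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal Y\subset\mathbb R^{d_y}$ are probability simplices, $V(x)=\sum_ix_i\log x_i$, and $\lambda_x,\lambda_y>0$ are the temperatures. The symbol $\mathbf P$ is the expectation over $\xi\sim P$.

Sample-average approximation replaces $\mathbf P$ by the mean $\mathbf P_n$ over an i.i.d. sample $\xi_1,\dots,\xi_n$:
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\Big[\hat F(x,y)=x^T\hat Ay+\lambda_xV(x)-\lambda_yV(y)\Big],\qquad \hat A=\mathbf P_nA_\xi. \tag{2}$$
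Its unique solution $(\hat x,\hat y)$ is the empirical saddle point (ESP). Two measures of its quality are in use.

**Definition 1.** The weak risk is $\Delta^w=\max_y\mathbb EF(\hat x,y)-\min_x\mathbb EF(x,\hat y)$.

**Definition 2.** The strong risk, or duality gap, is $\Delta^s=\max_yF(\hat x,y)-\min_xF(x,\hat y)$.

Pirau [1] bounds the strong risk with high probability when strong convexity dominates the coupling between the players. Problem (1) is the first example in that paper, and the condition becomes $\lambda_x,\lambda_y>1$. The weak risk needs no such condition: it is $\mathcal O(1/(\lambda n))$, where $\lambda=\min(\lambda_x,\lambda_y)$, in every dimension [2]. We therefore ask:

*Down to what temperature does the strong risk have the same dimension-free rate as the weak risk?*

**Notation.** The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\mathcal O$ and $\asymp$ hide only such constants. For a probability vector $p$ we write $\mathbb E_pf=\sum_jp_jf_j$, and functions act on vectors coordinatewise. $\mathrm{KL}$ is the Kullback–Leibler divergence. Throughout,
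$$d=\max(d_x,d_y),\qquad m=\lambda^2n,\qquad t=\log(e/\delta),\qquad \lambda_*=n^{-3/8}(\log n)^{-1/2}.$$

**Contributions.** We show that the answer is $\lambda\asymp\lambda_*$. Some lower bound on the temperature is necessary, but it tends to zero polynomially in $n$. The fast rate is lost abruptly: the worst-case risk is of order $1/(\lambda n)$ at $\lambda=C\lambda_*$ and of order $1/(\lambda n^{3/4})$ at $\lambda=c\lambda_*$.

More generally, we determine the worst-case strong risk up to constants as a function of $n,\lambda,d,\delta$, outside a constant-factor window around the threshold. It follows that the extra factor $1/\lambda$ in the bound of [2] can be replaced by $\lambda^{-2/3}\log^{-1/3}(1/\lambda)$ for these games, and by nothing of smaller order. Table 1 compares the results.

**Table 1.** Bounds for the ESP of problem (1).

| Reference | Temperature | Measure | Rate |
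|---|---|---|---|
| [2, Theorem 1] | any | weak | $\frac1{\lambda n}$ |
| [2, Theorem 2] | any | strong, in expectation | $\frac{1+1/\lambda}{\lambda n}$ |
| [1] | $\lambda>1$ | strong, high probability | $\frac{d+t}{n}$, with problem-dependent constants |
| Union bound (Remark 1) | any | strong, high probability | $\frac{\log d+t}{\lambda n}$ |
| **This work** | $\lambda\ge C\lambda_*$ | strong, high probability | $\frac t{\lambda n}$ |
| **This work** | $\lambda\le c\lambda_*$ | strong, in expectation | $\min\big\{1,\frac1{\sqrt{\lambda n}},\frac1{\lambda n^{3/4}}\big\}$, tight |

## 2 Related work

Zhang, Hong, Wang and Zhang [2] analysed the ESP through stability. Their strong-risk bound exceeds their weak-risk bound by the ratio of coupling to strong convexity, and they ask whether this factor can be improved. High-probability stability bounds are given in [6], [7]. The fast rates of [7] also deteriorate with this ratio. Differences between measures of minimax generalization are studied in [8], [9].

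For KL-regularized games with bandit feedback, fast rates are proved in [10] (offline) and [11] (online). These rates depend on the size of the payoff class. The cancellation of bilinear terms in our Lemma 1 is standard and is also central to [10].

Our upper bound is PAC-Bayesian. Localized priors go back to Catoni [12]. Priors learned on part of the sample appear in [13], and the symmetric use of two halves appears in [14].

Our lower bound uses two ideas from stochastic convex optimization. One is to provide exponentially many directions in which to overfit [15]. The other is to record the sample in one block of variables and let it select a direction in another block [16]; see also [17].

## 3 Assumptions and main result

We take $n\ge2$ and assume only that the payoffs are bounded. The entries of $A_\xi$ may be dependent.

**Assumption 1.** Almost surely, $\max_{i,j}|A_\xi(i,j)|\le1$.

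Define
$$K=\min\Big\{\log d,\ \frac1\lambda,\ \frac1{\lambda^2\sqrt n},\ n\Big\},\qquad K_*=(1+m)\log^2(e+m),\qquad \rho=\min\Big\{\frac t{\lambda n},\sqrt{\frac tn}\Big\}.$$

**Theorem 1.** Under Assumption 1, for every $\delta\in(0,1)$, the following hold with probability at least $1-\delta$.

1. In all cases, $\Delta^s\le C\sqrt{(K+t)/n}$.
2. If $K\le cK_*$, then $\Delta^s\le C\rho$.

**Theorem 2.** Let $n,d\ge2$ and $\lambda_x=\lambda_y=\lambda>0$. Consider games that satisfy Assumption 1 and have at most $d$ strategies per player.

1. If $K\ge CK_*$, some such game has $\Delta^s\ge c\sqrt{K/n}$ with probability at least $0.99$.
2. If $e^{1-n}\le\delta\le0.1$, some such game has $\Delta^s\ge c\rho$ with probability greater than $\delta$.

Note that $\rho=\sqrt{t/n}$ whenever $t\ge m$. Hence, for $e^{1-n}\le\delta\le0.1$, the worst-case $(1-\delta)$-quantile of $\Delta^s$ is of order
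$$\rho\quad\text{if }K\le cK_*,\qquad\qquad\sqrt{\frac{K+t}n}\quad\text{if }K\ge CK_*.$$

**Remark 1.** The equilibrium of a payoff matrix $M$ is the unique pair with
$$x\propto\exp(-My/\lambda_x),\qquad y\propto\exp(M^Tx/\lambda_y), \tag{3}$$
and best responses have the same form. All relevant $x$ therefore lie in the convex set where $x_i\le e^{2/\lambda_x}x_{i'}$ for all $i,i'$, and similarly for $y$. On these sets the objective is 2-Lipschitz in each variable for the $\ell_1$ norm. This is how [2] applies in Table 1. For the same reason, the truncation $x_i\ge e^{-L}$ of [1] has no effect when $L\ge\log d+2/\lambda$.

Identity (6) below and Hoeffding's lemma give $\Delta^s\le\max_{i,j}(A-\hat A)_{ij}^2/\lambda$. A union bound then gives the fourth row of the table.

## 4 Examples

### 4.1 Games with arbitrarily many strategies

Let $\mathcal R(n,\lambda)$ be the supremum of $\mathbb E\Delta^s$ over games of all sizes that satisfy Assumption 1, with $\lambda_x=\lambda_y=\lambda$.

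**Corollary 1.** For $n$ larger than an absolute constant,
$$\mathcal R(n,\lambda)\asymp\begin{cases}1,&\lambda\le1/n,\\ (\lambda n)^{-1/2},&1/n\le\lambda\le n^{-1/2},\\ \lambda^{-1}n^{-3/4},&n^{-1/2}\le\lambda\le c\lambda_*,\\ (\lambda n)^{-1},&\lambda\ge C\lambda_*.\end{cases}$$
In the last case, for every game and every $\delta$, we have $\Delta^s\le Ct/(\lambda n)$ with probability at least $1-\delta$.

*Proof.* Let $d\to\infty$ in the definition of $K$. If $m\le1$, then $K=\min(1/\lambda,n)\ge\sqrt n$ and $K_*\le4$. If $m\ge1$, then $K=\sqrt n/m$ and
$$\frac K{K_*}\asymp\frac{\sqrt n}{m^2\log^2(e+m)}.$$
This ratio is of order one at $m=n^{1/4}/\log n$, that is, at $\lambda=\lambda_*$. It decreases at least as fast as $m^{-2}$. Integrate Theorem 1 over $\delta$ for the upper bounds, and use Theorem 2 with $\delta=0.1$ for the lower bounds. ∎

### 4.2 A fixed temperature

Fix a small $\lambda$ and let $n$ grow. For $m\ge1$, the ratio above equals $1/(\lambda m^{3/2}\log^2(e+m))$. It crosses one at a sample size of order
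$$n_*=\lambda^{-8/3}\log^{-4/3}(1/\lambda).$$
The game that Theorem 2 provides for $cn_*$ samples has risk of order $\lambda^{-1}n_*^{-3/4}$. With $Cn_*$ samples, the same game has risk $\mathcal O(\lambda^{-1}n_*^{-1})$. The drop therefore occurs on the learning curve of a single game.

By Theorem 1, $\lambda n\mathcal R(n,\lambda)\le C(n^{1/4}+\sqrt m)\le Cn_*^{1/4}$ for $n\le Cn_*$, and $\lambda n\mathcal R(n,\lambda)\le C$ for larger $n$. Together with the lower bound, this gives
$$\sup_{n\ge2}\ \lambda n\,\mathcal R(n,\lambda)\asymp\lambda^{-2/3}\log^{-1/3}(1/\lambda).$$
This answers the question of [2] for entropy-regularized matrix games with equal temperatures.

### 4.3 Symmetric games

Preference games [5] have skew-symmetric payoffs, and Corollary 1 remains true for this subclass. Given $A_\xi$, let both players choose a pair $(i,j)$, with payoff
$$\tfrac12\big(A_\xi(i,j')-A_\xi(i',j)\big)$$
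and temperature $\lambda/2$. By (3), both players use $\hat x\otimes\hat y$ in the empirical equilibrium. By (6), its strong risk equals that of $(\hat x,\hat y)$ in the original game.

## 5 Proof

The argument has three main ingredients.

1. We compare the ESP with the equilibria of two random halves of the sample. For *every* sample they are close with probability at least $1/2$ over the split. This makes the threshold independent of $\delta$.
2. The comparison shows that strategies with badly estimated payoffs receive little weight. Switching to them has an entropy cost, which produces the logarithm in $K_*$.
3. For the lower bound, we build a game whose equilibrium equations keep this weight from becoming too small.

We use three standard facts. The first is the variational formula
$$\log\mathbb E_pe^f=\max_q\{\mathbb E_qf-\mathrm{KL}(q\|p)\}. \tag{4}$$

Second, let $H$ be the centred average of $N$ numbers in $[-1,1]$, drawn independently or without replacement. Then $\mathbb Ee^{sH}\le e^{s^2/(2N)}$ for all real $s$ [18]. Averaging over $s\sim\mathcal N(0,N/2)$ gives
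$$\mathbb Ee^{NH^2/4}\le\sqrt2. \tag{5}$$
We set $\nu=n/12$, so that $\mathbb Ee^{\nu H^2}\le\sqrt2$ whenever $N\ge n/3$.

Third, $\mathbb E_pe^{f^2}\le6$ implies $\log\mathbb E_pe^{s(f-\mathbb E_pf)}\le Cs^2$ for all real $s$ [19, Sections 2.5–2.6].

Define
$$G_\lambda(p,f)=\max_q\{\langle q-p,f\rangle-\lambda\mathrm{KL}(q\|p)\}=\lambda\log\mathbb E_pe^{(f-\mathbb E_pf)/\lambda}.$$
This function is nonnegative, convex in $f$ and nonincreasing in $\lambda$. By (3), $\hat F(\hat x,y)-\hat F(\hat x,\hat y)=-\lambda_y\mathrm{KL}(y\|\hat y)$, and the analogous identity holds for $x$. Therefore
$$\Delta^s=G_{\lambda_y}\big(\hat y,(A-\hat A)^T\hat x\big)+G_{\lambda_x}\big(\hat x,(\hat A-A)\hat y\big). \tag{6}$$

### 5.1 Upper bound

Split the sample uniformly at random into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Both sizes are at least $n/3$. For $r=1,2$, let $A_r$ be the mean payoff matrix of part $r$, and let $(x^r,y^r)$ be its equilibrium. Put $B=1/(\lambda^2\sqrt n)$.

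**Lemma 1.** Let $m\ge1$ and fix any sample. With probability at least $1/2$ over the split, for both $r=1,2$,
$$\mathrm{KL}(\hat x\|x^r)+\mathrm{KL}(\hat y\|y^r)\le\frac Cm,\qquad\sum_i\frac{\hat x_i^2}{x_i^r}+\sum_j\frac{\hat y_j^2}{y_j^r}\le Ce^{CB}. \tag{7}$$

**Lemma 2.** Let $m,t,C_0\ge1$ and $K\ge0$. Suppose that probability vectors $p,q$ and a vector $U$ satisfy
$$\mathrm{KL}(p\|q)\le\frac{C_0}m,\qquad\mathbb E_qe^{U^2}\le e^{C_0t},\qquad\mathbb E_pe^{U^2/2}\le e^{C_0(K+t)}.$$
Put $\theta=\sqrt{12/m}$ and $\Gamma=\log\mathbb E_pe^{\theta(U-\mathbb E_pU)}$. Then $\Gamma\le C\sqrt{(K+t)/m}$. If $K\le cK_*$, then also $\Gamma\le C\min\{t/m,\sqrt{t/m}\}$. Here $c,C$ depend only on $C_0$.

The proofs are in Appendices A and B.

*Proof of Theorem 1.* **Case $m\ge1$.** Here $B\le1/\lambda\le\sqrt n$, so $K=\min(\log d,B)$. Put $E^r=A-A_{3-r}$ and
$$Z_r=\sum_{i,j}\big(x_i^ry_j^r+d^{-2}\big)\exp\big(\nu(E^r_{ij})^2\big).$$
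Given the split, $E^r$ is independent of $(x^r,y^r)$. Hence $\mathbb EZ_r\le2\sqrt2$ by (5), and
$$\Pr(Z_1+Z_2>12/\delta)\le\delta/2. \tag{8}$$

Suppose that (7) holds and $Z_1+Z_2\le12/\delta$. We verify the hypotheses of Lemma 2 for
$$p=\hat y,\qquad q=y^r,\qquad U=\sqrt\nu\,(E^r)^T\hat x.$$
The first hypothesis is part of (7). By Jensen's inequality and (4),
$$U_j^2\le\sum_i\hat x_i\,\nu(E^r_{ij})^2\le\mathrm{KL}(\hat x\|x^r)+\log\sum_ix_i^re^{\nu(E^r_{ij})^2}.$$
Thus $\mathbb E_qe^{U^2}\le CZ_r\le e^{Ct}$, which is the second hypothesis. By Cauchy–Schwarz and (7),
$$\mathbb E_pe^{U^2/2}\le\Big(\sum_j\frac{p_j^2}{q_j}\Big)^{1/2}\big(\mathbb E_qe^{U^2}\big)^{1/2}\le e^{C(B+t)}.$$
We also have $U_j^2\le\log(d^2Z_r)\le2\log d+Ct$ for every $j$. These two estimates give the third hypothesis.

Now $G_{\lambda_y}(\hat y,(E^r)^T\hat x)\le G_\lambda(\hat y,(E^r)^T\hat x)=\lambda\Gamma$. Lemma 2 bounds this by $C\sqrt{(K+t)/n}$, and by $C\rho$ when $K\le cK_*$. Since $A-\hat A$ is a convex combination of $E^1$ and $E^2$, the same bounds hold for the first term of (6). The second term is symmetric.

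Let $\mathcal B$ be the event that the conclusion of the theorem fails with the constants just obtained. It depends only on the sample. By Lemma 1, the probability that both $\mathcal B$ and (7) occur is at least $\Pr(\mathcal B)/2$. On that intersection we must have $Z_1+Z_2>12/\delta$. So (8) gives $\Pr(\mathcal B)\le\delta$.

**Case $m<1$.** Here $K=\min(\log d,1/\lambda,n)$. Let $x',y'$ be the population best responses to $\hat y,\hat x$. Since $\hat F(\hat x,y')\le\hat F(x',\hat y)$,
$$\Delta^s\le\hat x^T(A-\hat A)y'-x'^T(A-\hat A)\hat y\le4.$$
By Remark 1, each of $\hat x,\hat y,x',y'$ has divergence at most $\min(\log d,2/\lambda)$ from the uniform distribution.

By (5), with probability at least $1-\delta$ the uniform average of $\exp(\nu(A-\hat A)_{ij}^2)$ is at most $2/\delta$. On this event, Jensen's inequality and (4) bound the square of each bilinear term by
$$\frac{2\min(\log d,2/\lambda)+\log(2/\delta)}{\nu}.$$
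This proves part 1. Part 2 follows because $K_*\le4$ and $\rho=\sqrt{t/n}$. ∎

### 5.2 Lower bound

Assume $K\ge CK_*$ with $C$ sufficiently large. Set
$$R=200,\qquad k=\Big\lfloor\frac K{64R^6}\Big\rfloor,\qquad\varepsilon=\sqrt{\frac kn},\qquad\alpha=\frac1{R\max(1,\sqrt m)},$$
$$W=R(\lambda k+\varepsilon),\qquad\gamma=\frac W\alpha,\qquad\pi_0=\frac{\alpha\lambda}\gamma.$$
By increasing $C$, we can make $k/K_*$, and hence $k$, larger than any given constant.

Let $\xi$ be uniform on $\{\pm1\}^k$. The rows of the game are the triples $(i,\sigma,\tau)\in\{1,\dots,k\}\times\{\pm1\}^2$. The columns are the pairs $(\omega,h)\in\{\pm1\}^k\times\{0,1\}$. The payoff is
$$A_\xi\big((i,\sigma,\tau),(\omega,h)\big)=-\alpha\sqrt m\,\sigma\xi_i+h\big(\gamma\sigma\omega_i+R\gamma\tau-\eta(\omega,\xi)\big), \tag{9}$$
where $64\,\eta(\omega,\xi)$ is $\langle\omega,\xi\rangle/\sqrt k$ clipped to $[-16,16]$. By symmetry, $\mathbf P\eta=0$. Write $\hat\eta(\omega)=\mathbf P_n\eta(\omega,\xi)$.

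The first term of (9) records the sample mean in $\hat x$. Among the columns with $h=1$, the term $\gamma\sigma\omega_i$ favours those aligned with this mean. The term $-\eta$ causes the sample to underestimate exactly these columns. The sign $\tau$ lets the row player regulate their total weight.

The game is admissible. It has $4k\le2^{k+1}\le d$. The definition of $K$ shows that $\lambda k\max(1,\sqrt m)$, $\varepsilon$ and $\varepsilon\sqrt m=\lambda\sqrt k$ are all at most $1/(8R^3)$. Hence $R\gamma\le1/4$, and each of the four terms in (9) has absolute value at most $1/4$.

We will need
$$\pi_0\le\frac12,\qquad\lambda\log\frac{4R^2}{\pi_0}\le\frac\varepsilon{2048}. \tag{10}$$
To check this, put $s=\varepsilon/\lambda=\sqrt{k/m}$. Then $1/\pi_0=R^3\max(1,m)(k+s)$, which gives the first claim. Moreover $s\ge\sqrt{k/K_*}\,\log(e+m)\ge1$. When $k/K_*$ is large enough,
$$\log\frac{4R^2}{\pi_0}\le\log(4R^5)+2\log s+2\log(1+m)\le\frac s{2048}.$$

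**Lemma 3.** In the game (9), let $\pi$ be the weight that $\hat y$ gives to $\{h=1\}$. Let $q$ be the law of $\omega$ under $\hat y$ given $h=1$. With probability at least $0.99$,
$$\frac{\pi_0}{4R^2}\le\pi\le\frac{\pi_0}R,\qquad\mathbb E_q\hat\eta\ge\frac\varepsilon{512}.$$

The proof is in Appendix C.

*Proof of Theorem 2.* **Part 1.** In the game (9), the vector $(A-\hat A)^T\hat x$ equals $h\hat\eta(\omega)$ plus a constant. In the maximum defining the first term of (6), use $\hat y$ conditioned on $h=1$. Its divergence from $\hat y$ is $\log(1/\pi)$. By Lemma 3 and (10),
$$\Delta^s\ge(1-\pi)\mathbb E_q\hat\eta-\lambda\log\frac1\pi\ge\frac\varepsilon{1024}-\frac\varepsilon{2048}\ge c\sqrt{\frac Kn}.$$

**Part 2.** This is the usual two-point argument. Take one column and two rows $\sigma=\pm1$, with payoff $\sigma\xi$. Here $\xi\in\{\pm1\}$ has mean $-\kappa$, where $\kappa=\frac14\sqrt{t/n}\le\frac14$.

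The Bretagnolle–Huber inequality states that $Q(D)+Q'(D^c)\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$ for every event $D$ [20, Theorem 14.2]. Apply it to the laws of the sample for means $-\kappa$ and $\kappa$, whose divergence is at most $4n\kappa^2$. By symmetry,
$$\Pr(\mathbf P_n\xi\ge0)\ge\tfrac14e^{-t/4}>\delta.$$
On this event $\hat x(+1)\le1/2$, whereas the population solution is $x^*\propto e^{\sigma\kappa/\lambda}$. Therefore
$$\Delta^s=\lambda\mathrm{KL}(\hat x\|x^*)\ge\lambda\log\cosh(\kappa/\lambda)\ge c\min(\kappa^2/\lambda,\kappa)\ge c\rho.\qquad∎$$

## 6 Conclusion

The empirical equilibrium of an entropy-regularized matrix game has the dimension-free strong risk $1/(\lambda n)$ down to temperatures of order $n^{-3/8}(\log n)^{-1/2}$. At that point the worst-case risk jumps by a factor $n^{1/4}$. The hard games near this threshold have $\log d\asymp n^{1/4}\log n$, and Theorem 1 shows that so many strategies are necessary.

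We have not determined the risk inside the window $cK_*<K<CK_*$. Our lower bounds concern the ESP and use equal temperatures. The exact threshold for very unequal temperatures remains open, as does the case of other regularizers on the simplex.

## Appendix A. Proof of Lemma 1

The sample, and hence $(\hat x,\hat y)$, is fixed. Each entry of $A_r-\hat A$ is a centred average drawn without replacement. By (5) and Markov's inequality, with probability at least $1-2\sqrt2/6>1/2$,
$$\sum_{i,j}\hat x_i\hat y_j\exp\big(\nu(A_r-\hat A)_{ij}^2\big)\le6\qquad\text{for }r=1,2.$$
Work on this event, fix $r$, and write $(x,y)=(x^r,y^r)$. Put $f=(A_r-\hat A)^T\hat x$ and $f'=(A_r-\hat A)\hat y$. Jensen's inequality gives $\mathbb E_{\hat y}e^{\nu f^2}\le6$ and $\mathbb E_{\hat x}e^{\nu f'^2}\le6$. Subtract the respective means from $f$ and $f'$. Then, for all real $s$,
$$\log\mathbb E_{\hat y}e^{sf}\le Cs^2/n,\qquad\log\mathbb E_{\hat x}e^{sf'}\le Cs^2/n. \tag{11}$$

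By (3), up to additive constants,
$$\lambda_y\log(y/\hat y)=A_r^T(x-\hat x)+f,\qquad\lambda_x\log(x/\hat x)=-A_r(y-\hat y)-f'. \tag{12}$$
Let $J(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)=\langle p-q,\log(p/q)\rangle$. Take inner products of the two identities with $y-\hat y$ and $x-\hat x$, and add them. The bilinear terms cancel, leaving
$$\lambda_xJ(x,\hat x)+\lambda_yJ(y,\hat y)=\mathbb E_yf-\mathbb E_xf'\le\frac\lambda2\big(\mathrm{KL}(y\|\hat y)+\mathrm{KL}(x\|\hat x)\big)+\frac C{\lambda n}.$$
The inequality uses (4) and (11) with $s=\pm2/\lambda$. Hence $J(x,\hat x)+J(y,\hat y)\le C/m$, which proves the first claim.

Pinsker's inequality now gives $\|x-\hat x\|_1\le C/\sqrt m$. Therefore $\|A_r^T(x-\hat x)\|_\infty/\lambda_y\le CB$. Put $\phi=(A_r^T(x-\hat x)+f)/\lambda_y$. By (12), $y=\hat ye^\phi/\mathbb E_{\hat y}e^\phi$. Using (11) once more,
$$\sum_j\frac{\hat y_j^2}{y_j}=\mathbb E_{\hat y}e^\phi\cdot\mathbb E_{\hat y}e^{-\phi}\le e^{CB+C/m}.$$
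The bound for $x$ is symmetric. ∎

## Appendix B. Proof of Lemma 2

Constants in this proof may depend on $C_0$. By (4),
$$\mathbb E_pU^2\le C_0/m+C_0t\le2C_0t. \tag{13}$$
Define $u_0,u_1>0$ by $u_0^2=2C_0t+2\log m$ and $u_1^2=4C_0(K+t)$. Then
$$\mathbb E_q\exp\big(\tfrac12U^2\mathbf 1\{|U|>u_0\}\big)\le1+e^{-u_0^2/2}\,\mathbb E_qe^{U^2}\le1+\frac1m.$$
Another application of (4) gives
$$\mathbb E_pU^2\mathbf 1\{|U|>u_0\}\le C/m. \tag{14}$$
Since $\theta\le\sqrt{12}$, we have $z^2e^{\theta|z|}\le Ce^{z^2/4}$ for all real $z$. Hence
$$\mathbb E_pU^2e^{\theta|U|}\mathbf 1\{|U|>u_1\}\le Ce^{-u_1^2/4}\,\mathbb E_pe^{U^2/2}\le C. \tag{15}$$

Apply (13) on $\{|U|\le u_0\}$, (14) on $\{u_0<|U|\le u_1\}$ and (15) on $\{|U|>u_1\}$. This gives
$$T:=\mathbb E_pU^2e^{\theta|U|}\le Cte^{\theta u_0}+\frac Cme^{\theta u_1}+C.$$
Here $\theta u_0\le C\sqrt{t/m}+C$ and $\theta u_1\le C_1\big(\sqrt{t/m}+\sqrt{K/m}\big)$, with $C_1=\sqrt{48C_0}$.

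The inequality $e^z\le1+z+\frac12z^2e^{|z|}$ yields $\mathbb E_pe^{\theta U}\le e^{\theta\mathbb E_pU}+6T/m$. Also $\theta|\mathbb E_pU|\le C\sqrt{t/m}$ by (13). Combining these estimates,
$$\Gamma\le\log\left(1+Ce^{C\sqrt{t/m}}\Big(\frac tm+\frac{e^{C_1\sqrt{K/m}}}{m^2}\Big)\right). \tag{16}$$

For all $z>0$ we have $\log(1+Cze^{C\sqrt z})\le C'\min(z,\sqrt z)$. Applying this to (16) with $z=(K+t)/m\ge1/m^2$ proves the first claim.

Now let $K\le cK_*$ with $c=1/(2C_1^2)$. Since $K_*\le2m\log^2(e+m)$, we get $e^{C_1\sqrt{K/m}}\le e+m\le4m$. The inner bracket in (16) is then at most $5t/m$. Taking $z=t/m$ proves the second claim. ∎

## Appendix C. Proof of Lemma 3

**Step 1: a typical sample.** Put $g=\sqrt n\,\mathbf P_n\xi$ and $\ell(\omega)=\langle\omega,g\rangle/k$. We show that, with probability at least $0.99$,
$$\frac12\le\frac{\|g\|_1}k\le2,\qquad\frac1k\sum_ie^{2|g_i|}\le16,\qquad\max_\omega|64\hat\eta(\omega)-\varepsilon\ell(\omega)|\le\frac\varepsilon8. \tag{17}$$

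The coordinates $g_i$ are independent, with $\mathbb Eg_i^2=1$ and $\mathbb Eg_i^4\le3$. Hölder's inequality gives $3^{-1/2}\le\mathbb E|g_i|\le1$. Also $\mathbb Ee^{2|g_i|}\le2e^2<15$ and $\mathbb Ee^{4|g_i|}\le2e^8$. By Chebyshev's inequality, the first two conditions fail with probability $\mathcal O(1/k)$.

For the third condition, fix $\omega$. Put $Z=\langle\omega,\xi\rangle/\sqrt k$ and $D=16(Z-64\eta(\omega,\xi))$. The variable $D$ is symmetric, and $|D|=16(|Z|-16)_+\le Z^2/4$. By (5), $\mathbb E\cosh D\le\sqrt2$. So, for $|s|\le1$,
$$\mathbb Ee^{sD}=\mathbb E\cosh(sD)\le1+s^2(\sqrt2-1)\le e^{s^2/2}.$$
Since $2\varepsilon\le1$, Chernoff's bound gives $\Pr(|\mathbf P_nD|>2\varepsilon)\le2e^{-2k}$. As $\mathbf P_nZ=\varepsilon\ell(\omega)$, a union bound shows that the third condition fails with probability at most $2e^{-k}$.

This proves the claim for large $k$. From now on assume (17), which in particular gives $|\hat\eta|\le\varepsilon$.

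**Step 2: the equilibrium equations.** Define
$$\zeta=\pi/\pi_0,\qquad w=\mathbb E_q\omega\in[-1,1]^k,\qquad b_i=\alpha(g_i-\zeta w_i).$$
By (3) and (9), $\hat x(i,\sigma,\tau)\propto\exp(\sigma b_i-R\alpha\zeta\tau)$. Under $\hat x$, the mean of $\tau$ is therefore $-\tanh(R\alpha\zeta)$. The mean of $\sigma\omega_i$ is $\langle u,\omega\rangle$, where
$$u_i=\frac{\sinh b_i}{\sum_l\cosh b_l}.$$
Put
$$\psi(\omega)=\gamma\langle u,\omega\rangle-\hat\eta(\omega),\qquad\Psi=\lambda\log\Big(2^{-k}\sum_\omega e^{\psi(\omega)/\lambda}\Big).$$
The equation for $\hat y$ in (3) gives $q\propto e^{\psi/\lambda}$ and
$$\lambda\log\frac\pi{1-\pi}+R\gamma\tanh(R\alpha\zeta)=\Psi. \tag{18}$$

**Step 3: the upper bound on $\pi$.** Suppose that $\zeta>1/R$. Put $\mu=\min(1,R\alpha\zeta)$, so that $\mu\ge\alpha$.

We first check that $\|u\|_1\le88\mu$. This is immediate if $\mu=1$. Otherwise $\alpha\zeta\le1$, and
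$$|\sinh b_i|\le|b_i|e^{|b_i|}\le\alpha(1+\zeta)e^{2|g_i|+1}.$$
By (17), $\|u\|_1\le44\alpha(1+\zeta)\le88R\alpha\zeta=88\mu$.

It follows that $\Psi\le88\gamma\mu+\varepsilon$. On the other hand, $\tanh(R\alpha\zeta)\ge\mu/2$, and (10) gives $\lambda\log\frac\pi{1-\pi}\ge\lambda\log(\pi_0/R)\ge-\varepsilon$. Since $\varepsilon\le W=\gamma\alpha\le\gamma\mu$, equation (18) implies
$$\tfrac12R\gamma\mu\le88\gamma\mu+2\varepsilon\le90\gamma\mu.$$
This contradicts $R=200$. Hence $\zeta\le1/R$.

**Step 4: the selected columns are underestimated.** Put $z_i=|g_i|+1$, so that $|b_i|\le\alpha z_i$. By (17) and Cauchy–Schwarz, the averages of $z_i$ and $e^{z_i}$ over $i$ are at most $3$ and $11$. Comparing power series gives
$$|\sinh b_i-b_i|\le\alpha^3e^{z_i},\qquad0\le\cosh b_i-1\le\alpha^2e^{z_i}.$$
Therefore $\|u-b/k\|_1\le11\alpha^3+3\alpha\cdot11\alpha^2=44\alpha^3$. Since $\alpha,\zeta\le1/R$,
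$$\|u-\alpha g/k\|_1\le44\alpha^3+\alpha\zeta\le2\alpha/R.$$
Together with $|\hat\eta|\le\varepsilon\le W/R$, this gives
$$\max_\omega|\psi(\omega)-W\ell(\omega)|\le3W/R. \tag{19}$$
Now $\max_\omega\ell(\omega)=\|g\|_1/k\ge1/2$ and $\lambda k\le W/R$. Hence
$$\Psi\ge\max_\omega\psi(\omega)-\lambda k\ge W\Big(\frac12-\frac4R\Big). \tag{20}$$
By (4), $\mathbb E_q\psi\ge\Psi$. So (19) and (20) give $\mathbb E_q\ell\ge\frac12-\frac7R\ge\frac14$. The last condition in (17) then yields
$$\mathbb E_q\hat\eta\ge\frac\varepsilon{64}\Big(\frac14-\frac18\Big)=\frac\varepsilon{512}.$$

**Step 5: the lower bound on $\pi$.** Since $\pi\le1/2$, the first term of (18) is nonpositive. By (20),
$$W/4\le\Psi\le R\gamma\tanh(R\alpha\zeta)\le R^2W\zeta.$$
Thus $\zeta\ge1/(4R^2)$. ∎
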